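\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathbf X}
\newcommand{\K}{\mathcal K}
\newcommand{\J}{\mathcal J}
\newcommand{\RR}{\mathcal R}
\DeclareMathOperator{\erf}{erf}
\newcommand{\tnorm}[1]{\vert\!\vert\!\vert #1 \vert\!\vert\!\vert}

\begin{document}

\title[Memorization by GELU networks of width one]{Minimal Depth and Cost of Finite Sample Memorization by GELU Networks of Width One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
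Hern\'andez and Zuazua proved that ReLU networks of width $2$ memorize every finite dataset, while those of width $1$ do not. They also showed that their training estimates are stable when the ReLU is replaced by its GELU regularization $\sigma_\eps$. We study this regularization at width $1$, where the limit $\eps\to0$ turns out to be singular.

We first determine the minimal depth to within two layers. For every $\eps>0$, a chain of $\lfloor N/2\rfloor+2$ single neurons fits any $N$ distinct inputs to any nonnegative labels exactly, and $N/2$ neurons are needed in general. For almost all inputs in $\R^d$, $d<N$, a chain with at most $N+4$ parameters suffices.

We then compute how the least squared norm of an interpolating chain blows up as $\eps\to0$. At a fixed, sufficiently large depth $L$, and for almost all labels, it has the exact order $\eps^{-2/(L-\kappa)}$, where $\kappa=N/2+O(d)$ is an integer. When the depth is free, it equals $2e\log(1/\eps)+O(1)$ for every dataset that a ReLU chain cannot fit.

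Finally, we describe training with an $\ell^2$-penalty $\lambda$. The limits $\lambda\to0$ and $\eps\to0$ do not commute. With free depth, the training error jumps from that of the best ReLU chain to zero at an explicit value of $\lambda\log(1/\eps)$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and main results}

\subsection{Motivation and summary of the main results}
A network memorizes a dataset $\{x_i,y_i\}_{i=1}^N$ when one choice of its parameters sends every $x_i$ to $y_i$. If layers are read as time steps and parameters as controls, this is a problem of simultaneous controllability. Its two basic quantities are the minimal control time, which is the depth, and the cost of control, which is the least norm of the parameters.

Hern\'andez and Zuazua \cite[Theorem 1.1]{HZ} showed that, for the ReLU $\sigma(x)=\max\{0,x\}$, width $2$ and depth $2N+4M-1$ suffice for $N$ points and $M$ classes. The width cannot be lowered, because a ReLU network with one neuron per layer is a monotone function of a linear form. They also considered the family
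\begin{equation}\label{eq:family}
\sigma_\eps(x)=\frac x2\Big(1+\erf\Big(\frac{x}{\eps\sqrt2}\Big)\Big),\qquad \eps>0,
\end{equation}
which joins the GELU $\sigma_1$ to the ReLU. They proved that their bound for the regularized training functional persists as $\eps\to0$ \cite[Corollary 1.4]{HZ}.

That argument perturbs an interpolating ReLU network, so it does not apply to general datasets at width $1$. The obstruction at width $1$ does not carry over either: $\sigma_\eps$ has a dip of size about $0.17\eps$ to the left of the origin, and is not monotone. We therefore ask:
\begin{quote}
\emph{Can this vanishing dip take the place of the second neuron, and at what price in depth and in norm?}
\end{quote}
It can, and we compute both prices.
\begin{itemize}
\item The minimal depth is $N/2$ up to two layers, for every $\eps>0$. Each neuron stores two labels, one for each of its parameters.
\item The cost blows up as $\eps\to0$. At fixed depth the rate is a power of $\eps$, which we identify for almost all labels. At free depth it is $2e\log(1/\eps)$, with a constant that does not depend on the data.
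\item Regularized training makes use of the dip only when the penalty is small compared with the inverse of this cost. We find the limiting training error on both sides of the threshold.
\end{itemize}

\subsection{Problem formulation}
A \emph{dataset} consists of $N\ge2$ distinct inputs $x_i\in\R^d$ and a vector of labels $y\in[0,\infty)^N$. A \emph{chain} of depth $L$ is the multilayer perceptron of width one
\begin{equation}\label{eq:chain}
x^0=x,\qquad x^j=\sigma_\eps(w_j\cdot x^{j-1}+b_j),\qquad j\in\{1,\dots,L\},
\end{equation}
where $w_1\in\R^d$ and all other weights and biases are real numbers. As in \cite{HZ}, the activation is also applied in the last layer. We identify the chain with the list $\theta=(w_j,b_j)_{j=1}^L$ of its $d+2L-1$ parameters, and write
\[
\phi_\eps(\theta,x)=x^L,\qquad \X_\eps(\theta)=\big(\phi_\eps(\theta,x_i)\big)_{i=1}^N,\qquad \tnorm{\theta}^2=\sum_{j=1}^L\big(\|w_j\|^2+b_j^2\big).
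\]
A \emph{ReLU chain} has $\sigma$ in place of $\sigma_\eps$. The \emph{cost} of the dataset, at depth $L$ and at free depth, is
\[
\K_L(\eps)=\inf\big\{\tnorm{\theta}^2:\ \theta\text{ has depth }L,\ \X_\eps(\theta)=y\big\},\qquad \K(\eps)=\inf_{L\ge1}\K_L(\eps).
\]

We call the inputs \emph{generic} if $N>d$ and some linear form is constant on $d$ affinely independent inputs and takes exactly $N-d+1$ values on $\{x_i\}_{i=1}^N$. All inputs are generic when $d=1$. For any $d<N$, Lebesgue almost all inputs are generic, as one sees by taking the normal to the affine hull of $x_1,\dots,x_d$. We set
\begin{equation}\label{eq:n}
n=\begin{cases}N-d+1&\text{if the inputs are generic},\\ N&\text{otherwise},\end{cases}
\qquad\qquad k_*=\lfloor n/2\rfloor+1.
\end{equation}

\subsection{Statement of the main results and strategies of the proofs}

\subsubsection{Minimal depth}

\begin{theorem}[Finite sample memorization at width one]\label{th:depth}
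Let $\eps>0$.
\begin{enumerate}
\item[(i)] For every dataset and every $L\ge\lfloor n/2\rfloor+2$, there is a chain $\theta$ of depth $L$ with $\X_\eps(\theta)=y$. In particular, depth $\lfloor N/2\rfloor+2$ always suffices.
\item[(ii)] Fix labels that are not all equal. For almost all inputs $(x_1,\dots,x_N)\in(\R^d)^N$, every chain with $\X_\eps(\theta)=y$ has depth $L\ge(N-d+1)/2$.
\end{enumerate}
\end{theorem}

\begin{remark} We note three consequences.
\begin{itemize}
\item For $N>d$ and almost all inputs, $N+4$ parameters suffice and $N$ are necessary. Taking the inputs on a line, we see that the worst-case depth lies between $\lceil N/2\rceil$ and $\lfloor N/2\rfloor+2$ in every dimension.
\item The lower bound already holds for two classes, and the upper bound does not depend on the number of classes.
\item Labels in $[0,\infty)^p$ are memorized at the same depth by $p$ parallel chains. The width $p$ is the least possible, and \cite[Corollary 1.2]{HZ} uses $2p$.
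\end{itemize}
\end{remark}

\emph{Strategy of proof of Theorem \ref{th:depth}.} We first ignore the labels and build a chain that sends \emph{all} inputs to one point. Its first layer arranges the data so that consecutive gaps decrease rapidly. After that, the asymmetry of the dip lets one neuron merge two pairs of points at once. Each merger is nondegenerate, so the linearization of \eqref{eq:chain} along this trajectory is controllable modulo constants. Nearby chains therefore produce a small copy of every vector of labels, and the last layer enlarges it. The lower bound is a dimension count.

\subsubsection{The cost of memorization}
Write $[s]_\alpha^\beta=\min\{\beta,\max\{\alpha,s\}\}$. For $k\ge1$, let $\RR_k\subset\R^N$ be the set of vectors
\begin{equation}\label{eq:Rk}
\big([a\cdot\xi_i+b]_\alpha^\beta\big)_{i=1}^N,\qquad \xi_i=\phi_1(\theta,x_i),
\end{equation}
where $\theta$ has depth $k$, $a,b\in\R$ and $0\le\alpha\le\beta$. Define $\RR_0$ in the same way, with $\xi_i=x_i$ and $a\in\R^d$. By Lemma \ref{lem:relu} below, $\RR_0$ is closed and is the set of outputs of ReLU chains. Likewise, $\RR_k$ is the set of outputs of $k$ GELU layers followed by a ReLU chain. The \emph{GELU depth} of the dataset is
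\[
\kappa=\min\{k\ge0:\ y\in\overline{\RR_k}\}.
\]
It does not involve $\eps$, and $\kappa\ge1$ exactly when no ReLU chain fits the data.

\begin{theorem}[Cost at fixed depth]\label{th:fixed}
Every dataset has $\kappa\le k_*$. The following estimates hold for all small $\eps>0$, with $C$ depending on the dataset and on $L$.
\begin{enumerate}
\item[(i)] If $L>k_*$, then $\K_L(\eps)\le C\eps^{-2/(L-k_*)}$. If $L>\kappa\ge1$, then $\K_L(\eps)\ge C^{-1}\eps^{-2/(L-\kappa)}$.
\item[(ii)] Let $N\ge d+4$ and fix the inputs. For almost all labels, $\kappa\ge(N-d-3)/2$ and
\[
C^{-1}\eps^{-2/(L-\kappa)}\le\K_L(\eps)\le C\eps^{-2/(L-\kappa)}\qquad\text{for every }L\ge\kappa+3.
\]
\end{enumerate}
\end{theorem}

For generic inputs, the integer $\kappa$ in (ii) thus lies in $[n/2-2,\,n/2+1]$.

\begin{theorem}[Cost at free depth]\label{th:free}
There are absolute constants $C_0$ and $C_1$ such that the following holds for $0<\eps\le1$.
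\begin{enumerate}
\item[(i)] For every dataset there is $C$ with $\K(\eps)\le2e\log(1/\eps)+C$. If no ReLU chain fits the data, and $\delta>0$ is the $\ell^\infty$-distance from $y$ to $\RR_0$, then
\[
\K(\eps)\ge 2e\log(1/\eps)-2e\log(C_0/\delta).
\]
\item[(ii)] Let $0\le x_1<\dots<x_N\le1$, with all gaps $x_{i+1}-x_i$ in $[h,\mu h]$, and let $\eps\le h$. Then
\[
\K(\eps)\le2e\log(1/\eps)+C_1\big(\mu^2N+\log(1+\|y\|_\infty)\big).
\]
Moreover, $\K(\eps)\ge N/4$ for almost all labels with $\max_iy_i-\min_iy_i\ge1$.
\end{enumerate}
\end{theorem}

\emph{Strategy of proof of Theorems \ref{th:fixed} and \ref{th:free}.} A layer differs from a ReLU layer by $O(\eps)$. This difference is visible in the output only if the later layers amplify it by a factor of order $1/\eps$. With $m$ layers, such an amplification costs about $m\eps^{-2/m}$. Since $\kappa$ layers must differ visibly from the ReLU, only $m=L-\kappa$ layers remain for this task. When $m$ is free, the minimum of $m\eps^{-2/m}$ is $2e\log(1/\eps)$, attained with weights equal to $\sqrt e$.

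\subsubsection{Implications for training}
We consider the functional of \cite{HZ} with the quadratic loss:
\[
\J_{\lambda,\eps}(\theta)=\lambda\tnorm{\theta}^2+\mathcal E(\X_\eps(\theta)),\qquad \mathcal E(z)=\frac1N\|z-y\|^2,\qquad\lambda>0.
\]
We call $\mathcal E(\X_\eps(\theta))$ the \emph{training error}, and we put $E_k=\inf_{\RR_k}\mathcal E$. Thus $E_0$ is the error of the best ReLU chain, and $\kappa$ is the first index with $E_\kappa=0$.

\begin{theorem}[Joint limit of penalty and smoothing]\label{th:train}
Fix any dataset, and let $\eps\to0$ and $\lambda\to0$ along a sequence.
\begin{enumerate}
\item[(i)] Fix integers $3\le m\le L$, and assume that $\lambda\eps^{-2/m}\to0$ and $\lambda\eps^{-2/(m-1)}\to\infty$. Then the minimum of $\J_{\lambda,\eps}$ over chains of depth $L$ converges to $E_{L-m}$, and so does the training error of the minimizers.
\item[(ii)] Assume that $2e\lambda\log(1/\eps)\to\tau\in[0,\infty]$. Then the infimum of $\J_{\lambda,\eps}$ over chains of all depths converges to $\min\{\tau,E_0\}$. For chains that attain the infimum up to $o(1)$, the training error tends to $0$ if $\tau<E_0$, and to $E_0$ if $\tau>E_0$.
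\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $E_0>0$ and $L>k_*$. If $\lambda\to0$ first, the training error vanishes by Theorem \ref{th:depth}. If $\eps\to0$ first, it stays at least $E_0$. Part (i) describes the intermediate regimes: each time $\lambda$ falls below one of the scales $\eps^{2/m}$, one more GELU layer becomes available. By part (ii), at free depth these steps merge into a single jump at $\lambda\sim E_0/(2e\log(1/\eps))$.
\end{remark}

\subsection{Related work}\mbox{}
\smallbreak
\noindent{\bf Finite sample memorization:} The closest work is \cite{HZ}. We take from it the model, the family \eqref{eq:family}, the functional, and the plan of projecting the data and then compressing them layer by layer. For separated inputs and finitely many classes, ReLU networks of larger fixed width memorize with $o(N)$ parameters \cite{Park,Vardi,YY}. Without separation, a number of parameters linear in $N$ is needed \cite{Sontag,Siegel}. Our proof of Theorem \ref{th:depth}(ii) follows the dimension counting of Sontag \cite{Sontag}.

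For smooth activations and generic inputs, Madden and Thrampoulidis \cite{MT} showed that two-layer networks interpolate a number of points within a factor of about $2$ of the number of parameters. Deep networks of growing width are treated in \cite{Madden}. The passage from a Jacobian of full rank to exact interpolation, by rescaling the output, is used in \cite{MT}. Linearizing along a specially designed trajectory is the idea of Coron's return method \cite[Chapter 6]{Coron}.
\smallbreak
\noindent{\bf Non-monotone activations:} Folding as a way around monotonicity appears in Cai \cite{Cai}, who obtains $L^p$ approximation of scalar functions of one variable at width one by combining the leaky ReLU with the absolute value. The results on the minimal width of GELU networks in \cite{Kim,Shin} use at least two neurons per layer. These works concern density, and do not address the depth or the norm required for exact interpolation.
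\smallbreak
\noindent{\bf Cost of control:} Norm bounds for narrow ReLU networks are given in \cite{HZ,HZ2}. Our comparison between $\sigma_\eps$ and $\sigma$ starts from the recursion in the proof of \cite[Theorem 1.3]{HZ}. It is well known from linear networks that a gain $a$ spread over $m$ layers costs $m|a|^{2/m}$; see \cite{Dai}. The problem is analogous to that of the cost of control under vanishing viscosity \cite{CG}.

\subsection{Our contribution}
To our knowledge, Theorem \ref{th:depth} is the first determination of the depth of exact memorization at width one. It matches the number of parameters with the number of samples up to an additive constant. The main new step is the nondegenerate double fold of Lemma \ref{lem:double}. Theorems \ref{th:fixed}--\ref{th:train} treat the limit from GELU to ReLU when the limiting network is not controllable, with matching upper and lower bounds. For this we prove a comparison estimate that is independent of the depth (Lemma \ref{lem:compare}).

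\subsection{Outline}
Section \ref{sec:prelim} describes the geometry of one neuron and the final amplification. Section \ref{sec:example} presents a simple construction with one fold per layer and explicit bounds. Theorem \ref{th:depth} is proved in Section \ref{sec:depth}, Theorems \ref{th:fixed} and \ref{th:free} in Section \ref{sec:cost}, and Theorem \ref{th:train} in Section \ref{sec:train}. Section \ref{sec:open} lists what remains open.

\subsection{Notation}
\begin{itemize}
\item $\gamma(u)=(2\pi)^{-1/2}e^{-u^2/2}$ and $\Phi(u)=\int_{-\infty}^u\gamma$.
\item $G(u)=u\Phi(u)$ is the GELU, so that $\sigma_\eps(x)=\eps G(x/\eps)$.
\item $\|\cdot\|$ is the Euclidean norm, $\mathbf 1=(1,\dots,1)\in\R^N$, and $\log$ is the natural logarithm.
\item A layer is written as the pair (weight, bias).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Geometrical interpretation}
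We use the classical facts that $t\Phi(-t)\le\gamma(t)$ for $t\ge0$, and that $t\Phi(-t)/\gamma(t)\to1$ as $t\to\infty$. They give
\begin{equation}\label{eq:close}
0\le\sigma(u)-G(u)=|u|\Phi(-|u|)\le\gamma(u)<\tfrac12,\qquad \lim_{u\to-\infty}\frac{G(u)}{\gamma(u)}=-1.
\end{equation}
In particular, $0\le\sigma-\sigma_\eps\le\eps/2$. Next,
\[
G'(u)=\Phi(u)+u\gamma(u),\qquad G''(u)=(2-u^2)\gamma(u).
\]
Since $G'(-\infty)=0$ and $G'>0$ on $[0,\infty)$, there is $c\in(-\sqrt2,0)$ with $G'<0$ on $(-\infty,c)$ and $G'>0$ on $(c,\infty)$. We also have
\begin{equation}\label{eq:slope}
|G'|\le1+\gamma(1)<\sqrt2,\qquad G'(-t)\le-(t-1/t)\gamma(t)\le-\gamma(t)\quad\text{for }t\ge2.
\end{equation}

A neuron thus folds the half-line $(-\infty,c)$ onto the short interval $(c,0)$. For $u\le-2$, let $\iota(u)$ be the point of $(c,0)$ with $G(\iota(u))=G(u)$. Then $\iota(u)\to0$ as $u\to-\infty$. Differentiating the identity twice gives
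\begin{equation}\label{eq:iota}
\iota'=\frac{G'(u)}{G'(\iota)}<0,\qquad \iota''=\frac{G''(u)-G''(\iota)\,(\iota')^2}{G'(\iota)}<0,
\end{equation}
because $G''(u)<0<G''(\iota)$. For a symmetric fold such as $|u|$, the map $\iota$ would be affine. Its strict concavity is what allows us to use both parameters of a neuron.

\subsection{Amplification lemma}
Given a chain $\theta$, let $\theta^{(\eps)}$ be obtained by multiplying $w_1$ and all the biases by $\eps$. Induction on the layers shows that
\begin{equation}\label{eq:scaling}
\phi_\eps(\theta^{(\eps)},x)=\eps\,\phi_1(\theta,x).
\end{equation}
So we may work with $G$, provided that we enlarge the output afterwards. Let $\Theta$ be a set of pairs $(\theta,t)$, where the $\theta$ are chains of a common depth and $t\in\R$. For $0<\eta\le1$, we say that $\Theta$ is \emph{$\eta$-covering} if
\[
[0,\eta]^N\subset\{\X_1(\theta)+t\mathbf 1:\ (\theta,t)\in\Theta\}.
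\]

\begin{lemma}\label{lem:amplify}
Let $\Theta$ be $\eta$-covering and $A=(1+\|y\|_\infty)/\eta$. Let $\eps>0$, $\omega\ge3/2$ and integers $m,q\ge1$ satisfy $\eps\omega^m\ge1$ and $2^q\ge A$. Each of the following chains fits the dataset with the activation $\sigma_\eps$, for a suitable $(\theta,t)\in\Theta$:
\begin{enumerate}
\item[(a)] $\theta^{(\eps)}$, followed by the layer $(\omega A,\omega A\eps t)$ and $m-1$ layers $(\omega,0)$;
\item[(b)] $\theta^{(\eps)}$, followed by the layer $(4,4\eps t)$, then $q-1$ layers $(4,0)$, then $m$ layers $(\omega,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The maps $T(s)=\sigma_\eps(\omega s)$ and $S(s)=\sigma_\eps(4s)$ are increasing bijections of $[0,\infty)$. By \eqref{eq:close}, $T^{-1}(s)\le(s+\eps/2)/\omega$. Hence
\[
0\le T^{-m}(y_i)\le\omega^{-m}y_i+\frac\eps2\sum_{j\ge1}\omega^{-j}\le\eps(y_i+1)\le\eps A\eta .
\]
For (a), choose $(\theta,t)$ with $\phi_1(\theta,x_i)+t=T^{-m}(y_i)/(\eps A)$ for all $i$, and use \eqref{eq:scaling}. For (b), note that $S(s)\ge2s$, because $\Phi\ge1/2$ on $[0,\infty)$. So $S^{-q}(T^{-m}(y_i))/\eps\in[0,\eta]$, and we choose $(\theta,t)$ so that $\phi_1(\theta,x_i)+t$ equals this number.
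\end{proof}

\section{A first construction: One fold per layer}\label{sec:example}

The construction in this section uses twice the optimal depth, but its bounds are explicit. The data are pushed to the left through the origin, one point in each layer. The points that have already passed are stored in the tail of $G$, where they are contracted but never confused.

\begin{proposition}\label{prop:simple}
Let $0\le x_1<\dots<x_N\le1$ have all gaps in $[h,\mu h]$, and let $\eta=\frac1{10}e^{-19\mu^2N}$. There is an $\eta$-covering family of chains of depth $N-1$ with
\[
w_1=4/h,\quad |b_1|\le5/h,\quad |t|\le1,\qquad w_j=1,\quad |b_j|\le6\mu\quad\text{for }j\ge2.
\]
\end{proposition}

\begin{proof}
Put $z_i^0=4x_i/h$. Given $u\in[-\frac12,\frac12]^{N-1}$, define for $j=1,\dots,N-1$
\[
b_j=u_j-z^{j-1}_{j+1},\qquad a_i^j=z_i^{j-1}+b_j,\qquad z_i^j=G(a_i^j).
\]
These numbers depend continuously on $u$. We have $a_{j+1}^j=u_j$ and $|b_1|\le5/h$.
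\smallbreak
\noindent{\bf Step 1 (Position of the data).} We prove by induction on $j$ that
\begin{equation}\label{eq:position}
\big|a_i^j-u_j-(z_i^0-z_{j+1}^0)\big|\le\tfrac14\quad\text{for }i\ge j+1,\qquad\quad -6\mu\le a_i^j\le-2\quad\text{for }i\le j.
\end{equation}
Let $i\ge j+1$. For $l<j$, the induction hypothesis gives $a_i^l\ge4(i-l-1)-1\ge3$. By \eqref{eq:close},
\[
z_i^{j-1}=z_i^0+\sum_{l<j}b_l-D_i,\qquad 0\le D_i=\sum_{l<j}\big(a_i^l-G(a_i^l)\big)\le\sum_{q\ge1}\gamma(4q-1)<\tfrac14.
\]
Subtracting the same identity for the index $j+1$ gives the first part of \eqref{eq:position}.

For $j=1$, the second part follows from $a_1^1=u_1-(z_2^0-z_1^0)$. Let $j\ge2$. The first part, at layer $j-1$, gives $\frac{13}4\le a_{j+1}^{j-1}\le4\mu+\frac34$. Hence $3\le z_{j+1}^{j-1}\le4\mu+1$ and $|b_j|\le6\mu$. For $i\le j$ we have $a_i^{j-1}\le\frac12$, and so $|z_i^{j-1}|\le\frac12$. Therefore $a_i^j=u_j+z_i^{j-1}-z_{j+1}^{j-1}$ lies in $[-4\mu-2,-2]$. Since $\mu\ge1$, this completes the induction.
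\smallbreak
\noindent{\bf Step 2 (Control of the differences).} By \eqref{eq:position}, $z_j^j\in[G(-2),0]$, while $z_{j+1}^j=G(u_j)$. We have $G(-2)>-0.05$, $G(-\frac12)<-0.15$ and $G(\frac12)>0.3$. Thus $z_{j+1}^j-z_j^j$ is larger than $\frac1{10}$ if $u_j=\frac12$, and smaller than $-\frac1{10}$ if $u_j=-\frac12$.

In each later layer, both points have their preactivations in $[-6\mu,-2]$. By \eqref{eq:slope}, their difference is multiplied by a number that is at most $-\gamma(6\mu)\le-e^{-19\mu^2}$. Consequently,
\[
\Delta_j(u)=(-1)^{N-1-j}\big(z_{j+1}^{N-1}-z_j^{N-1}\big)
\]
is at least $\eta$ on the face $u_j=\frac12$, and at most $-\eta$ on the face $u_j=-\frac12$. By the Poincar\'e--Miranda theorem \cite{Kulpa}, a continuous map $\Delta$ with these boundary values takes every value in $[-\eta,\eta]^{N-1}$. Given $v\in[0,\eta]^N$, we can thus choose $u$ so that $z^{N-1}$ and $v$ have the same consecutive differences. Then $v=z^{N-1}+t\mathbf 1$ with $|t|\le\frac12+\eta\le1$.
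\end{proof}

\section{Proof of Theorem \ref{th:depth}}\label{sec:depth}

\subsection{Regular layers}
Let $Z$ be a finite subset of $\R^d$ or of $\R$, and let $g(z)=G(w\cdot z+b)$ be a layer. A \emph{system of links} is a set of pairs of points of $Z$ that forms a spanning tree on each fibre of $g|_Z$. We call $g$ \emph{regular on $Z$} if:
\begin{enumerate}
\item[(R1)] $w\ne0$, and $w\cdot z+b\ne c$ for all $z\in Z$;
\item[(R2)] for some system of links $\{z,z'\}$, the gradients of the differences $g(z)-g(z')$ with respect to $(w,b)$ are linearly independent.
\end{enumerate}

\begin{lemma}\label{lem:collapse}
Let $Z_0=\{x_i\}_{i=1}^N$ and $Z_j=g_j(Z_{j-1})$ for $1\le j\le k$, where $g_j$ is regular on $Z_{j-1}$. If $Z_k$ is a single point, then for some $\eta>0$ there is a bounded $\eta$-covering family of chains of depth $k$.
\end{lemma}

\begin{proof}
Let $f_j=g_k\circ\dots\circ g_{j+1}$, with $f_k$ the identity. Let $V_j$ be the space of functions on $Z_j$ spanned by the constants and by the partial derivatives of $f_j$ with respect to its parameters. We show by descending induction that $V_j$ contains every function on $Z_j$. This is clear for $j=k$.

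Assume it for some $j\ge1$. Since $f_{j-1}=f_j\circ g_j$, the space $V_{j-1}$ contains every function that is constant on the fibres of $g_j$. It also contains $(f_j'\circ g_j)\,\dot g$, where $\dot g$ is any directional derivative of $g_j$ with respect to $(w_j,b_j)$. By (R1) for the later layers, $f_j'$ does not vanish on $Z_j$.

Let $\psi:Z_{j-1}\to\R$. By (R2), we can choose $\dot g$ with the same differences along the links as $\psi/(f_j'\circ g_j)$. Then $\psi-(f_j'\circ g_j)\,\dot g$ is constant on the fibres of $g_j$, so $\psi\in V_{j-1}$.

Let $\theta_0$ be the chain $(g_1,\dots,g_k)$ and $Z_k=\{z_0\}$. The map $(\theta,t)\mapsto\X_1(\theta)+t\mathbf 1$ vanishes at $(\theta_0,-z_0)$. The case $j=0$ says that its differential there is onto. Hence it sends the unit ball centred at this point onto a neighbourhood of $0$.
\end{proof}

We now construct such layers with $k=k_*$. Call $z_1<\dots<z_\ell$ \emph{$\rho$-lacunary} if $z_{i+2}-z_{i+1}\le\rho\,(z_{i+1}-z_i)$ for all $i\le\ell-2$.

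\subsection{Preconditioning of the data}

\begin{lemma}\label{lem:first}
For every $\rho>0$ there is a layer, regular on $\{x_i\}_{i=1}^N$, whose image is $\rho$-lacunary and has $2\lfloor n/2\rfloor$ points.
\end{lemma}

\begin{proof}
Let $r=N-n+1\in\{1,d\}$. After relabelling, there is $v\in\R^d$ such that $v\cdot x$ is constant on the affinely independent points $x_1,\dots,x_r$ and takes exactly $n\ge2$ values $s_1<\dots<s_n$ on the inputs. For generic inputs this is the definition. Otherwise $r=1$, and any $v$ that is orthogonal to no difference $x_i-x_j$, $i\ne j$, will do. For large $K$, let $g(x)=G(U(v\cdot x))$, where
\[
U(s)=-K(1+s-s_1)\quad\text{if $n$ is even},\qquad
U(s)=\iota(-K)-\big(K+\iota(-K)\big)\frac{s-s_1}{s_2-s_1}\quad\text{if $n$ is odd}.
\]
Put $u_i=U(s_i)$, and let $i_0=1$ if $n$ is even and $i_0=2$ if $n$ is odd. In the odd case, $u_1=\iota(u_2)$, so $G(u_1)=G(u_2)$. For $i\ge i_0$, the ratios $-u_i/K$ converge as $K\to\infty$ to a strictly increasing sequence of positive numbers. By \eqref{eq:close}, the numbers $G(u_i)$, $i\ge i_0$, are negative and satisfy $G(u_{i+1})/G(u_i)\to0$. For large $K$ they are therefore increasing and $\rho$-lacunary, and (R1) holds. There are $2\lfloor n/2\rfloor$ of them.

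As links we take $\{x_i,x_1\}$ for $2\le i\le r$. If $n$ is odd, we add one pair of inputs with projections $s_1$ and $s_2$. The gradients for the first links are nonzero multiples of $(x_i-x_1,0)$, so they are independent. For the additional link, the derivative with respect to $b$ is $G'(u_1)-G'(u_2)>0$. This proves (R2).
\end{proof}

\subsection{Compression process}

\begin{lemma}[Double fold]\label{lem:double}
There are absolute constants $\rho_0\in(0,\frac12]$ and $\Lambda\ge1$ with the following property. If $\ell\ge4$, $\rho\le\rho_0$ and $z_1<\dots<z_\ell$ is $\rho$-lacunary, then some layer $g$, regular on these points, satisfies
\[
g(z_1)=g(z_4),\qquad g(z_2)=g(z_3),
\]
and $g(z_3)<\dots<g(z_\ell)$ is $\Lambda\rho$-lacunary.
\end{lemma}

\begin{proof}
Let $a_0=\iota(-2)$ and $D=a_0+2>0$. Since $G(a_0)<0=G(-\infty)$, we can fix $\rho_0\le\frac12$ with
\begin{equation}\label{eq:rho0}
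G(a_0+\rho_0D)<G(-2-D/\rho_0).
\end{equation}
Let $\Lambda$ be the ratio of the maximum to the minimum of $G'$ on $[a_0,2]$, where $G'>0$.
\smallbreak
\noindent{\bf Step 1 (Choice of the layer).} For $u\le-2$, let $w>0$ and $b$ be such that the points $u_i=wz_i+b$ satisfy $u_2=u$ and $u_3=\iota(u)$. These points are $\rho$-lacunary and depend continuously on $u$.

At $u=-2$ we have $u_1\le-2-D/\rho_0$ and $a_0<u_4\le a_0+\rho_0D$. So $G(u_4)<G(u_1)$ by \eqref{eq:rho0}. As $u\to-\infty$, we have $w\to\infty$ and $u_4\to+\infty$, so eventually $G(u_4)>0>G(u_1)$. We fix an intermediate value of $u$ with $G(u_4)=G(u_1)$. Since $u_4>u_3>c$, this means that $u_4=\iota(u_1)$.
\smallbreak
\noindent{\bf Step 2 (The image).} We have $a_0\le u_3<u_4<0$. As $\rho\le\frac12$, also $u_\ell-u_4\le u_4-u_3<2$. Thus $u_3,\dots,u_\ell$ lie in $[a_0,2]$. By the mean value theorem, their images are increasing and $\Lambda\rho$-lacunary. No $u_i$ equals $c$, so (R1) holds.
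\smallbreak
\noindent{\bf Step 3 (Nondegeneracy).} The links are $\{z_1,z_4\}$ and $\{z_2,z_3\}$. Since $w\ne0$, a nonzero variation of $(w,b)$ moves each $u_i$ with velocity $\alpha u_i+\beta$, where $(\alpha,\beta)\ne(0,0)$. Suppose that both differences have derivative zero. Dividing by $G'(\iota(u_i))$ and using \eqref{eq:iota}, we get
\[
\alpha\,\iota(u_i)+\beta=\iota'(u_i)\,(\alpha u_i+\beta),\qquad i=1,2.
\]
That is, $\beta=-\alpha H(u_1)=-\alpha H(u_2)$, where
\[
H(u)=\frac{\iota(u)-u\,\iota'(u)}{1-\iota'(u)},\qquad H'(u)=\frac{\iota''(u)\,(\iota(u)-u)}{(1-\iota'(u))^2}<0\quad\text{for }u\le-2.
\]
As $u_1<u_2\le-2$, we have $H(u_1)\ne H(u_2)$. This forces $\alpha=\beta=0$, a contradiction, and (R2) follows.
\end{proof}

\begin{proposition}\label{prop:cover}
For any distinct inputs there are $\eta>0$ and a bounded $\eta$-covering family of chains of depth $k_*$.
\end{proposition}

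\begin{proof}
Apply Lemma \ref{lem:first} with $\rho=\rho_0\Lambda^{-n}$, and then Lemma \ref{lem:double} exactly $\lfloor n/2\rfloor-1$ times. Each application lowers the number of points by two, so two points remain. One more layer merges them, by giving them the preactivations $-2$ and $\iota(-2)$. It is regular because $G'(\iota(-2))-G'(-2)>0$. We have used $\lfloor n/2\rfloor+1=k_*$ layers, and Lemma \ref{lem:collapse} applies.
\end{proof}

\subsection{Mapping to the labels}\label{sec:labels}
Let $L>k_*$. Apply Lemma \ref{lem:amplify}(a) to the family of Proposition \ref{prop:cover}, with $m=L-k_*$ and $\omega=\max\{3/2,\eps^{-1/m}\}$. We obtain an interpolating chain of depth $L$, which proves Theorem \ref{th:depth}(i). The family is bounded and does not depend on $\eps$, so this chain also gives
\begin{equation}\label{eq:upper}
\K_L(\eps)\le C\eps^{-2/(L-k_*)}\qquad\text{for }0<\eps\le1.
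\end{equation}

\subsection{The lower bound}
Fix labels that are not all equal, and let $P=d+2L-1<N$. Suppose that a chain $\theta$ of depth $L$ fits them at $x_1,\dots,x_N$. The real analytic function $x\mapsto\phi_\eps(\theta,x)-y_i$ is not constant, so it vanishes at $x_i$ to a finite order. Hence there are multi-indices $\nu_i$ such that
\[
\partial_x^{\nu_i}(\phi_\eps-y_i)(\theta,x_i)=0,\qquad \nabla_x\partial_x^{\nu_i}\phi_\eps(\theta,x_i)\ne0,\qquad i=1,\dots,N.
\]
The $i$-th equation involves no input other than $x_i$. So, for fixed $\nu_1,\dots,\nu_N$, these conditions define a smooth submanifold of $\R^P\times(\R^d)^N$ of dimension $P+dN-N<dN$. Its projection to $(\R^d)^N$ has measure zero. A countable union over the multi-indices and over $L$ proves Theorem \ref{th:depth}(ii). \qed

\section{Proof of the cost estimates}\label{sec:cost}

\subsection{Comparison with ReLU chains}

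\begin{lemma}\label{lem:relu}
On any finite set, a ReLU chain agrees with a function $\xi\mapsto[a\cdot\xi+b]_\alpha^\beta$ with $0\le\alpha\le\beta$. Conversely, for every $m\ge3$, this function is computed by the $m$ ReLU layers
\begin{equation}\label{eq:ramp}
(-a,\beta-b),\quad(-1,\beta-\alpha),\quad(1,\alpha),\quad(1,0),\ \dots,\ (1,0).
\end{equation}
Moreover, $\RR_0$ is closed.
\end{lemma}

\begin{proof}
One layer has the stated form, with $\alpha=0$ and $\beta$ large. An affine function of $[s]_\alpha^\beta$ is again an affine function of $s$ clipped to an interval, and $\sigma([s]_{\alpha}^{\beta})=[s]_{\sigma(\alpha)}^{\sigma(\beta)}$ whenever $\alpha\le\beta$. The first claim follows by induction. The first two layers in \eqref{eq:ramp} compute $\sigma(\min\{a\cdot\xi+b,\beta\}-\alpha)$, which gives the second claim.

Finally, prescribe for each $i$ which of the intervals $(-\infty,\alpha]$, $[\alpha,\beta]$, $[\beta,\infty)$ contains $a\cdot x_i+b$. This defines a closed polyhedral cone of parameters $(a,b,\alpha,\beta)$, on which the output is linear. So $\RR_0$ is a finite union of closed polyhedral cones.
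\end{proof}

\begin{lemma}\label{lem:compare}
Let $\theta$ have depth $L$, and let $1\le m\le L$. Let $\widetilde\X$ be the vector of outputs obtained when $\sigma_\eps$ is replaced by $\sigma$ in the last $m$ layers. Then $\widetilde\X\in\RR_{L-m}$ and, for an absolute constant $C_0$,
\begin{equation}\label{eq:compare}
\|\X_\eps(\theta)-\widetilde\X\|_\infty\le\eps\sum_{j=L-m+1}^L\ \prod_{l=j+1}^L|w_l|\le\eps\min\Big\{m\,(1+\tnorm{\theta})^{m-1},\ C_0\exp\Big(\frac{\tnorm{\theta}^2}{2e}\Big)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
That $\widetilde\X\in\RR_{L-m}$ follows from \eqref{eq:scaling} and Lemma \ref{lem:relu}. Let $e_j$ be the distance between the states of the two networks after layer $j$. Then $e_{L-m}=0$. Since $|\sigma_\eps-\sigma|\le\eps$ and $\sigma$ is $1$-Lipschitz, $e_j\le\eps+\|w_j\|e_{j-1}$ for $j>L-m$. This gives the first inequality. The first bound in the minimum holds because each of the $m$ products has at most $m-1$ factors.

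For the second bound we may take $m=L$. The sum is then $A_L$, where $A_1=1$ and $A_j=|w_j|A_{j-1}+1$. For $s\ge0$ we have $s\le e^{s^2/(2e)}$, with equality only at $s=\sqrt e>\frac54$. So there is $C_0\ge5$ such that
\[
s+5/C_0\le e^{s^2/(2e)}\qquad\text{for }0\le s\le\tfrac54.
\]
Put $B_j=C_0\exp\big((w_2^2+\dots+w_j^2)/(2e)\big)\ge C_0$. We claim that $A_j+4\le B_j$. This is true for $j=1$. Assume it for $j-1$. If $|w_j|\ge\frac54$, then
\[
A_j+4=|w_j|A_{j-1}+5\le|w_j|(A_{j-1}+4)\le|w_j|B_{j-1}\le B_j.
\]
If $|w_j|<\frac54$, then $A_j+4\le|w_j|B_{j-1}+5\le(|w_j|+5/C_0)B_{j-1}\le B_j$.
\end{proof}

The next lemma goes in the opposite direction. Let $\mathcal P_k\subset\R^{d+2k+3}$ be the set of parameters $p=(\theta,a,b,\alpha,\beta)$ in \eqref{eq:Rk}, with no $\theta$ if $k=0$. Let $F_k:\mathcal P_k\to\RR_k$ be the map defined there.

\begin{lemma}\label{lem:recover}
Let $k\ge0$, $m\ge3$ and $0<\eps\le1$. There are chains $\vartheta_\eps(p)$ of depth $k+m$, continuous in $p\in\mathcal P_k$, such that
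\[
\|\X_\eps(\vartheta_\eps(p))-F_k(p)\|_\infty\le m\,\eps^{1/m},\qquad \tnorm{\vartheta_\eps(p)}^2\le C(p)\,\eps^{-2/m}.
\]
Here $C(p)$ is independent of $\eps$ and bounded on bounded sets. If $k=0$, then $\vartheta_\eps(p)$ does not depend on $\eps$.
\end{lemma}

\begin{proof}
Denote the layers \eqref{eq:ramp} by $(w_j',b_j')_{j=1}^m$, and note that $|w_j'|=1$ for $j\ge2$. If $k=0$, we take these layers. By \eqref{eq:compare}, the error is at most $m\eps$.

If $k\ge1$, let $\omega=\eps^{-1/m}$. We take $\theta^{(\eps)}$ followed by the layers $(\omega w_j',\eps\omega^jb_j')$, $1\le j\le m$. Suppose that these $m$ layers use $\sigma$. By \eqref{eq:scaling} and the homogeneity of $\sigma$, their $j$-th state is $\eps\omega^j$ times the $j$-th state of \eqref{eq:ramp} at $\xi_i$. So the output is $F_k(p)$. By \eqref{eq:compare}, restoring $\sigma_\eps$ changes it by at most $\eps m\omega^{m-1}=m\eps^{1/m}$. The norm bound follows from $\eps\omega^j\le1$.
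\end{proof}

\subsection{Proof of Theorem \ref{th:fixed}}
By Proposition \ref{prop:cover}, $y=A(\X_1(\theta)+t\mathbf 1)$ for some $A>0$, $t\in\R$ and $\theta$ of depth $k_*$. Hence $y\in\RR_{k_*}$ and $\kappa\le k_*$.
\smallbreak
\noindent{\bf Part (i).} The upper bound is \eqref{eq:upper}. Let $L>\kappa\ge1$. The $\ell^\infty$-distance $\delta'$ from $y$ to $\RR_{\kappa-1}$ is positive. If $\X_\eps(\theta)=y$, Lemma \ref{lem:compare} with $m=L-\kappa+1$ gives
\[
\delta'\le\eps L\,(1+\tnorm{\theta})^{L-\kappa}.
\]
For small $\eps$, this is the lower bound.
\smallbreak
\noindent{\bf Part (ii).} The functions $\gamma$ and $\Phi$ form a Pfaffian chain, since $\gamma'(u)=-u\gamma(u)$ and $\Phi'=\gamma$. By Wilkie's theorem \cite{Wilkie}, the expansion of the real field by the Pfaffian functions is o-minimal. Each $F_k$ is definable in this structure. We use three standard properties of o-minimal structures, which follow from definable choice and cell decomposition \cite[Chapters 3, 4 and 6]{vdD}:
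\begin{itemize}
\item a definable surjection has a definable right inverse;
\item a definable map on $E\subset\R^N$ is continuous on a definable set $U\subset E$, open in $\R^N$, such that $E\setminus U$ has empty interior;
\item the boundary of a definable subset of $\R^N$ has measure zero.
\end{itemize}
Thus there are open sets $U_k\subset\RR_k$, possibly empty, and continuous maps $s_k:U_k\to\mathcal P_k$ such that $F_k\circ s_k$ is the identity and $\overline{\RR_k}\setminus U_k$ has measure zero.

Let $y$ lie outside the union of these null sets. Then $y\in U_\kappa$. The map $F_\kappa$ is locally Lipschitz and its image contains a nonempty open set. So $d+2\kappa+3\ge N$, and in particular $\kappa\ge1$. The lower bound on the cost now follows from (i).

For the upper bound, let $m=L-\kappa\ge3$, and let $Q\subset U_\kappa$ be a closed cube centred at $y$. By Lemma \ref{lem:recover}, for small $\eps$ the continuous map
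\[
z\longmapsto y+z-\X_\eps\big(\vartheta_\eps(s_\kappa(z))\big)
\]
sends $Q$ into itself. By Brouwer's theorem it has a fixed point $z$, and then $\vartheta_\eps(s_\kappa(z))$ fits the data exactly. Since $s_\kappa(Q)$ is compact, the squared norm of this chain is at most $C\eps^{-2/m}$. \qed

\subsection{Proof of Theorem \ref{th:free}}
For the upper bounds, we use Lemma \ref{lem:amplify}(b) with
\[
\omega=\sqrt e,\qquad m=\lfloor2\log(1/\eps)\rfloor+1,\qquad q=\lfloor\log_2A\rfloor+1.
\]
For any $\eta$-covering family $\Theta$, it gives
\begin{equation}\label{eq:free}
\K(\eps)\le2e\log(1/\eps)+e+16\Big(1+\log_2\frac{1+\|y\|_\infty}{\eta}\Big)+\sup_{(\theta,t)\in\Theta}\big(\tnorm{\theta^{(\eps)}}^2+16t^2\big).
\end{equation}
\smallbreak
\noindent{\bf Part (i).} The upper bound follows from \eqref{eq:free} and Proposition \ref{prop:cover}. If $\X_\eps(\theta)=y$, Lemma \ref{lem:compare} with $m=L$ gives $\delta\le C_0\,\eps\exp(\tnorm{\theta}^2/(2e))$, whatever the depth. This is the lower bound.
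\smallbreak
\noindent{\bf Part (ii).} We use \eqref{eq:free} with the family of Proposition \ref{prop:simple}. Since $\eps\le h\le1$, we have $\tnorm{\theta^{(\eps)}}^2\le41+N(1+36\mu^2)$. Also $|t|\le1$ and $\log(1/\eta)=19\mu^2N+\log10$. This proves the upper bound.

If $2L<N$, the smooth map $\X_\eps:\R^{2L}\to\R^N$ has a null image. So, for almost all labels, every interpolating chain has $L\ge N/2$. Two labels differ by at least $1$ and the inputs lie in $[0,1]$. The mean value theorem and \eqref{eq:slope} then give $2^{L/2}\prod_j|w_j|\ge1$. By the inequality of arithmetic and geometric means, $\sum_jw_j^2\ge L/2\ge N/4$. \qed

\section{Proof of the training theorem}\label{sec:train}

\begin{proof}[Proof of Theorem \ref{th:train}]
{\bf Part (i).} Minimizers exist because $\J_{\lambda,\eps}$ is continuous and coercive. Let $p\in\mathcal P_{L-m}$. Since $\lambda\eps^{-2/m}\to0$, Lemma \ref{lem:recover} gives $\J_{\lambda,\eps}(\vartheta_\eps(p))\to\mathcal E(F_{L-m}(p))$. Taking the infimum over $p$, we get $\limsup\min\J_{\lambda,\eps}\le E_{L-m}$.

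Comparison with the zero chain shows that a minimizer satisfies $\lambda\tnorm{\theta}^2\le\mathcal E(0)$. By Lemma \ref{lem:compare}, the distance from $\X_\eps(\theta)$ to $\RR_{L-m}$ is $O(\eps\lambda^{-(m-1)/2})$, which tends to zero by assumption. Hence $\liminf\mathcal E(\X_\eps(\theta))\ge E_{L-m}$. As $\mathcal E(\X_\eps(\theta))\le\J_{\lambda,\eps}(\theta)$, both limits follow.
\smallbreak
\noindent{\bf Part (ii).} Theorem \ref{th:free}(i) gives $\limsup\inf\J_{\lambda,\eps}\le\tau$. Lemma \ref{lem:recover} with $k=0$ and $m=3$ gives $\limsup\inf\J_{\lambda,\eps}\le E_0$.

Consider chains $\theta$ that attain the infimum up to $o(1)$. Their outputs are bounded. Pass to any subsequence along which $\X_\eps(\theta)$ has a limit $z$.
\begin{itemize}
\item If $z\in\RR_0$, then $\liminf\J_{\lambda,\eps}(\theta)\ge\mathcal E(z)\ge E_0$.
\item If $z\notin\RR_0$, the outputs stay at a positive distance from the closed set $\RR_0$. Lemma \ref{lem:compare} gives $\tnorm{\theta}^2\ge2e\log(1/\eps)-O(1)$, and so $\liminf\J_{\lambda,\eps}(\theta)\ge\tau+\mathcal E(z)$.
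\end{itemize}
Hence the infimum converges to $\min\{\tau,E_0\}$. If $\tau<E_0$, only the second case can occur, and then $\mathcal E(z)=0$. If $\tau>E_0$, only the first can occur, and then $\mathcal E(z)=E_0$.
\end{proof}

\section{Further comments and open problems}\label{sec:open}

At width one, the GELU regularization restores simultaneous controllability in a time that does not grow as $\eps\to0$. The obstruction of the ReLU reappears in the cost. We have not settled the following points.
\smallbreak
\noindent{\bf (1) The last two layers.} The bounds of Theorem \ref{th:depth} differ by one layer when $n$ is odd and by two when $n$ is even. We do not know the exact minimal depth.
\smallbreak
\noindent{\bf (2) Exceptional labels.} Labels with repeated values form a null set, so Theorem \ref{th:fixed}(ii) does not cover classification problems. For these we only have the two bounds of Theorem \ref{th:fixed}(i) at fixed depth. Theorems \ref{th:depth}, \ref{th:free}(i) and \ref{th:train} apply to them without change.
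\smallbreak
\noindent{\bf (3) Dependence on the sample size.} For equally spaced inputs and bounded labels, Theorem \ref{th:free}(ii) bounds $\K(\eps)-2e\log(1/\eps)$ by a multiple of $N$. Does this difference converge as $\eps\to0$, and is its limit of order $N$ for typical labels? For the chains of nearly minimal depth, we have no explicit bound on the norm in terms of $N$.
\smallbreak
\noindent{\bf (4) Larger widths.} A layer of width $w$ has $w^2+w$ parameters. For the ReLU, $w$ of them are redundant by homogeneity. Lemma \ref{lem:double} shows that the GELU can use all of them when $w=1$. If the same holds for every $w$, then GELU networks memorize at depth close to $N/(w^2+w)$, and the limit $\eps\to0$ is singular over a range of depths at every width.

\end{document}
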